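# The Price of Simulating Sum Aggregation by Max Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate when a graph transformation enables message passing with *max* aggregation to simulate message passing with *sum* aggregation. As in the simulation framework of Jogl, Thiessen and Gärtner, the transformation is equivariant and does not see the vertex features. We determine the optimal size of the transformed graph, up to a polynomial, for every input graph. For $n$ vertices it is $(n\mu)^{\Theta(1)}$. Here $\mu$ is the largest weight of a composition factor of a group induced by a vertex stabilizer on that vertex's neighborhood. The alternating group $A_d$ weighs $2^d$, and any other simple group weighs its order. Thus the size is polynomial for tournaments and 3-connected planar graphs, $n^{\Theta(\log n)}$ for incidence graphs of binary projective spaces, and exponential for stars. A logarithmic simulation factor suffices, and at polynomial size this is worst-case optimal up to a $\log\log n$ factor. The proof also determines, for every permutation group and up to a polynomial, the size of symmetric Boolean circuits that count.

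## 1 Introduction

We investigate whether a graph transformation can make up for an aggregation function that cannot count. Jogl et al. [2023] showed that many expressive graph neural networks (GNNs) can be *simulated* by a standard message passing neural network (MPNN) on a transformed graph. This moves the design of the architecture into preprocessing. One requirement on the MPNN remains: its aggregation must be injective on multisets, as a suitable sum is. It is natural to ask whether this requirement can be moved into preprocessing too.

For mean aggregation it suffices to label each vertex with its degree. Max aggregation is different, because it sees only which messages arrive and loses their multiplicities. Giving the neighbors distinct labels would restore the multiplicities, but an equivariant transformation cannot do this when the graph has symmetries. Nor can it precompute the counts, since it does not see the features. It can only add vertices and edges along which the counts are computed. We determine how many it needs.

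**Related Work.** Xu et al. [2019] identified max aggregation with aggregation of sets. Corso et al. [2020] and Rosenluth et al. [2023] compare aggregators on the unchanged graph. Veličković [2022] and Jogl et al. [2023] change the graph, and the guarantees of the latter assume injective aggregation.

The closest earlier results concern symmetric circuits [Denenberg et al., 1986, Anderson and Dawar, 2017, Dawar and Wilsenach, 2020]. Anderson and Dawar show that, under the full symmetric group, removing majority gates requires a superpolynomial blow-up. The hardness of stars is essentially this phenomenon, and our lower bounds use the *support* method of that literature. Bounds are also known for other specific groups, namely automorphism groups of trees for modular circuits [Pago, 2026] and direct powers for formulas solving word problems [He and Rossman, 2023]. Bhattacharyya [2026] applies symmetric circuits to invariant networks and points to the lack of supports beyond the symmetric group. We know of no earlier matching bounds for counting under arbitrary permutation groups.

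Restricting composition factors is a classical idea. Babai et al. [1982] proved that primitive groups with bounded nonabelian composition factors have polynomial order. Bounds on the order do not suffice for our result: $S_d$ has order $d!$, but its cost is $2^{\Theta(d)}$.

**Our Approach.** Max aggregation can add two counts, and it can read a count from any number of vertices that agree on it. It therefore suffices to split each neighborhood recursively in two, and to include all symmetric copies of the pieces. We show that every permutation group admits such a splitting with few copies. For the converse, we show that each heavy composition factor yields two feature assignments with different counts that no small transformed graph separates.

**Main Contributions.** We introduce max simulation and construct a transformation for every graph (Section 3). We prove that its size is optimal up to a polynomial on every graph, and that its simulation factor is nearly optimal in the worst case (Section 4). This classifies the graph classes with polynomial-size max simulation and the groups with polynomial-size symmetric counting circuits (Section 5). The proofs use the classification of finite simple groups.

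## 2 Background

Logarithms are binary, $[d]=\{1,\dots,d\}$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. Implied constants are absolute unless they refer to a fixed graph class.

A *skeleton* $X=(V,E,\lambda)$ is a finite directed graph without loops, with labels $\lambda$ on its vertices and edges. It is the part of the input that a transformation may see. Undirected edges are represented in both directions. We write $\mathcal N(v)$ for the in-neighbors of $v$, $n=|V|\ge2$, and $\Delta=\max(2,\max_v|\mathcal N(v)|)$. A *feature map* $f$ assigns an arbitrary color to each vertex. A coloring *refines* another if, on the domain of the second, equality in the first implies equality in the second.

**Definition 2.1.** (WL and MWL) Both algorithms start from $c_v^0=(\lambda(v),f(v))$. With an injective function HASH, they update

$$\mathrm{WL}:\quad c_v^{t+1}=\mathrm{HASH}\big(c_v^t,\{\!\{(c_w^t,\lambda(w,v))\mid w\in\mathcal N(v)\}\!\}\big),$$

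$$\mathrm{MWL}:\quad c_v^{t+1}=\mathrm{HASH}\big(c_v^t,\{(c_w^t,\lambda(w,v))\mid w\in\mathcal N(v)\}\big).$$

The Weisfeiler-Leman algorithm WL describes the expressivity of sum aggregation. MWL describes that of max aggregation: a maximum depends only on the set of messages, and the maximum of one-hot vectors determines that set [Xu et al., 2019].

**Definition 2.2.** (Encoding) An *encoding* $R$ maps each skeleton $X$ to a skeleton $R(X)$ containing the vertices of $X$, so that every isomorphism $X\to X'$ extends to an isomorphism $R(X)\to R(X')$. Original vertices keep their features and new vertices get a default feature $\bot$. The *size* $|R(X)|$ counts vertices and edges.

This is the structure-to-graph encoding of Jogl et al. [2023], with features on vertices and with equivariance made explicit. Edge features that are hidden from $R$ can first be moved to vertices subdividing the edges.

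**Definition 2.3.** (Local Group and Weight) The *local group* $\Gamma_v$ is the permutation group induced on $\mathcal N(v)$ by the automorphisms of $X$ that fix $v$. The *weight* of a finite simple group $S$ is

$$w(S)=\begin{cases}2^d&\text{if }S\cong A_d\text{ with }d\ge5,\\ |S|&\text{otherwise.}\end{cases}$$

For a finite group $\Gamma$, let $\mu(\Gamma)$ be the largest weight of a composition factor, or $1$ if $\Gamma$ is trivial. Let $\mu(X)=\max_v\mu(\Gamma_v)$.

## 3 Max Simulation

We adapt weak simulation by running MWL on the transformed graph. We measure the size of the encoding and place no limit on its running time.

**Definition 3.1.** (Max Simulation) An encoding $R$ is a *max simulation* on a class of skeletons with *simulation factor* $\zeta$ if the following holds. For all $X,X'$ in the class, all feature maps $f,f'$ and all $t\ge0$, the joint coloring
$$\mathrm{MWL}^{\zeta t}(R(X),f)\cup\mathrm{MWL}^{\zeta t}(R(X'),f')$$
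refines $\mathrm{WL}^t(X,f)\cup\mathrm{WL}^t(X',f')$. A max simulation *on $X$* is one on the class $\{X\}$.

**Theorem 3.2.** *There is an encoding $R$ with $|R(X)|\le n\,(\Delta\,\mu(X))^{O(1)}$ for every $X$. For each $D\ge2$, it is a max simulation with factor $O(\log D)$ on all skeletons of in-degree at most $D$.*

The construction rests on a statement about permutation groups. A *partition tree* of a set $\Omega$ is a binary tree of nonempty subsets, called *clusters*. Its root is $\Omega$, its leaves are the singletons, and every inner cluster is the disjoint union of its two children. If $\Gamma$ acts on $\Omega$, the *width* of the tree is the largest number of $\Gamma$-images of a cluster.

**Theorem 3.3.** *Every permutation group $\Gamma$ on $m\ge2$ points has a partition tree of width $(m\,\mu(\Gamma))^{O(1)}$ and depth $O(\log m)$.*

*Proof sketch.* Block systems reduce Theorem 3.3 to primitive groups. There we split along a subgroup chain in a minimal normal subgroup. The main case is an abelian normal subgroup, where we need a complete flag of subspaces with few images. For Theorem 3.2, we add a vertex for each image of a cluster and for each split of it into two such images. Full proofs are in Appendix B. □

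**Example.** The hub of a wheel and the center of a star both aggregate over $m$ interchangeable neighbors. In the wheel we can split the rim into arcs, and each arc has at most $m$ images. In the star, every partition tree has a cluster of size between $m/3$ and $2m/3$, and this cluster has exponentially many images.

## 4 Limits of Max Simulation

An arbitrary encoding need not compute partial counts. It may contain cycles and use any number of labels and iterations. Nevertheless, it improves on Theorem 3.2 by at most a polynomial.

**Theorem 4.1.** *There is a constant $c>0$ such that, for every skeleton $X$ and every max simulation $R$ on $X$, the graph $R(X)$ has at least $\mu(X)^c$ vertices. This holds for every simulation factor and already for binary features.*

*Proof sketch.* In a small graph, all vertex stabilizers have small index. The problem reduces to the simple groups $A_d$ and $\mathrm{PSL}_k(q)$. A subgroup of small index in either group contains a large group of the same type. We use this to show that MWL cannot separate features derived from two subsets, or two subspaces, whose sizes or dimensions differ by one. See Appendices C.1 to C.3. □

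The simulation factor has to grow as well, even if all composition factors are small. Let $X_h$ be the complete 5-ary tree of height $h$, directed away from its root, with one more vertex that receives an edge from every leaf. It has $\Theta(5^h)$ vertices and $\mu(X_h)=32$.

**Theorem 4.2.** *If $R$ is a max simulation on $X_h$ with factor $\zeta$ and $R(X_h)$ has $N$ vertices, then $30\log N\ge3^{h/\zeta}$. In particular, polynomial size requires $\zeta=\Omega(\log n/\log\log n)$.*

*Proof sketch.* We use the inputs on which every majority vote in the tree is three to two. Each iteration gains information about only $O(\log\log N)$ further levels of the tree. See Appendix C.4. □

## 5 Optimal Max Simulation

Let $s(X)$ be the least size of a max simulation on $X$, with any factor. Combining the two bounds gives our main result. The proofs for this section are in Appendix D.

**Corollary 5.1.** *Every skeleton satisfies*
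$$s(X)=(n\,\mu(X))^{\Theta(1)}.$$
*Let $d(X)$ be the largest $d\ge5$ such that $A_d$ is a composition factor of a local group, or $0$ if there is none. On a class of skeletons:*

1. *$s$ is polynomially bounded if and only if $d(X)=O(\log n)$ and all other composition factors of local groups have order $n^{O(1)}$.*
2. *$s$ is quasi-polynomially bounded if and only if $d(X)\le(\log n)^{O(1)}$.*

Table 1: Consequences of Theorem 3.2 and Corollary 5.1 for unlabeled graphs.

| Graphs | Local groups | $s(X)$ |
|---|---|---|
| Bounded degree | bounded order | $\Theta(n)$ |
| 3-connected planar | cyclic or dihedral | $n^{\Theta(1)}$ |
| Tournaments | odd order, hence solvable | $n^{\Theta(1)}$ |
| Hypercubes | $S_{\log n}$ | $n^{\Theta(1)}$ |
| Point–hyperplane incidence graphs of $\mathbb F_2^k$ | $\mathrm{GL}_{k-1}(2)$ | $n^{\Theta(\log n)}$ |
| Square rook's graphs | $S_{\sqrt n-1}\wr S_2$ | $2^{\Theta(\sqrt n)}$ |
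| Stars | $S_{n-1}$ at the center | $2^{\Theta(n)}$ |

The result has a counterpart in circuit complexity. Consider circuits with NOT gates and unbounded fan-in AND and OR gates, with inputs indexed by an $m$-element set $\Omega$. A circuit *counts* if, for each $0\le j\le m$, it has an output stating that exactly $j$ inputs are one. It is *$\Gamma$-symmetric* if every element of $\Gamma$ extends to an automorphism of the circuit that fixes each output.

**Corollary 5.2.** *For every permutation group $\Gamma$ on $m\ge2$ points, the smallest $\Gamma$-symmetric circuit that counts has size $(m\,\mu(\Gamma))^{\Theta(1)}$.*

## 6 Discussion and Conclusion

**Discussion.** Weak simulation as defined by Jogl et al. [2023] asks for a constant factor and an encoding as fast as one iteration of the simulated algorithm. For bounded degree, our construction meets both demands if it uses all subsets of each neighborhood. In general neither efficiency requirement can be kept: Theorem 4.1 rules out fast encodings, and Theorem 4.2 rules out a constant factor at the sizes of Theorem 3.2. Our general upper bound concerns size only, and we have not optimized its exponent.

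**Implications.** Theorem 3.2 can be applied to the output of any transformation of Jogl et al. [2023], so it extends their simulations to max aggregation at the stated cost. Theorem 4.1 applies to all equivariant combinations of rewiring, virtual nodes and structural encodings that do not inspect the features. Large degree alone is not an obstacle, as tournaments show.

**Conclusion.** The composition factors of the local groups determine, up to a polynomial, the cost of replacing sum aggregation by max aggregation. It remains open how fast a near-optimal encoding can be computed, and whether the factor $O(\log n/\log\log n)$ is always attainable at size $(n\mu)^{O(1)}$.

## A Tools from Group Theory

Groups are finite and act on the left. A *section* is a quotient of a subgroup. Let $\mu^*(\Gamma)$ be the largest weight of a simple section of $\Gamma$, or $1$ for the trivial group. This parameter cannot increase when we pass to a section. We prove both bounds for $\mu^*$. Lemma D.1 then shows that $\mu\le\mu^*\le\mu^{O(1)}$, which gives the theorems as stated.

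Besides the theorems of Clifford and Maschke and the classification of finite simple groups, we use the following published facts.

**(F1)** The *components* of a group $G$ are its subnormal quasisimple subgroups. They commute pairwise and are permuted by conjugation. The common centralizer of all components and of the Fitting subgroup $\Phi$ is $Z(\Phi)$. For a quasisimple group $L$, $\mathrm{Aut}(L)$ embeds in $\mathrm{Aut}(L/Z(L))$ [Aschbacher, 2000].

**(F2)** Every simple group $S$ is generated by two elements, so $|\mathrm{Aut}(S)|\le|S|^2$. For $d\ge7$, $\mathrm{Aut}(A_d)=S_d$. For $d\ge8$, a quasisimple group with central quotient $A_d$ has center of order at most two. An absolutely irreducible module for a direct product over a finite field is a tensor product of absolutely irreducible modules for the factors. See Kleidman and Liebeck [1990] and Aschbacher [2000].

**(F3)** For large $d$ and $s=\lfloor d/4\rfloor$, let $K\le A_d$ have index less than $\binom ds$. Then there is a $K$-invariant set $Z\subseteq[d]$ with $|Z|<s$ and $\mathrm{Alt}([d]\setminus Z)\le K$ [Dixon and Mortimer, 1996, Theorem 5.2A].

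**(F4)** For large $k$ and all $q$, every proper irreducible subgroup of $\mathrm{SL}_k(q)$ has order at most $q^{2k^2/3}$. Indeed, it lies in an irreducible maximal subgroup. By Aschbacher [1984] and Liebeck [1985], this subgroup modulo scalars belongs to a geometric class, is alternating or symmetric of degree at most $k+2$, or has order below $q^{3k}$. The irreducible geometric subgroups have order at most $q^{k^2/2+O(k\log k)}$ [Kleidman and Liebeck, 1990, Chapter 4].

**(F5)** A simple group of Lie type of untwisted rank $r$ over $\mathbb F_q$ has order $q^{O(r^2)}$, and its proper subgroups have index $q^{\Omega(r)}$ [Landazuri and Seitz, 1974]. If $r>8$, it is classical and has a section $\mathrm{PSL}_k(q)$ with $k\ge r/2$. In the presence of a form, this section comes from the stabilizer of a maximal totally singular subspace [Kleidman and Liebeck, 1990].

## B Proofs for Max Simulation (Section 3)

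### B.1 From Partition Trees to Encodings (Theorem 3.2)

A *splitting family* for $\Gamma$ on $\Omega$ is a $\Gamma$-invariant family of nonempty subsets that contains $\Omega$, and in which every non-singleton is a disjoint union of two members. Singletons have *rank* $0$. Any other member $A$ has rank $1+\min\max(\operatorname{rank}A_1,\operatorname{rank}A_2)$, with the minimum taken over its splits $A=A_1\sqcup A_2$ in the family. A split is *admissible* if both parts have smaller rank than $A$. The *depth* of the family is the rank of $\Omega$.

**Lemma B.1.** *Choose a splitting family $\mathcal A_v$ for $\Gamma_v$ for each isomorphism class of pairs $(X,v)$ with $\mathcal N(v)\neq\emptyset$. There is an encoding of size $O(n+\sum_v|\mathcal A_v|^2)$ that, for every $h$, is a max simulation with factor $2h+2$ on the skeletons whose families have depth at most $h$.*

*Proof.* Transport the families along isomorphisms. This is well defined because they are invariant. For each $v$, add a *set vertex* $(v,A)$ for every $A\in\mathcal A_v$ and a *split vertex* $(v,\{A_1,A_2\})$ for every admissible split. Replace the edges into $v$ by

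$$w\to(v,\{w\}),\qquad (v,A_i)\to(v,\{A_1,A_2\})\to(v,A_1\cup A_2),\qquad (v,\mathcal N(v))\to v.$$

The first edge has label $\lambda(w,v)$. Vertex labels record whether a vertex is original, a singleton set vertex, another set vertex, or a split vertex. Original vertices also keep their labels. The construction is equivariant and has the stated size.

Let $c^t$ denote the MWL colors, and note that a color determines all earlier colors of the same vertex. We claim that if $\operatorname{rank}A\le j$, then the color of $(v,A)$ at time $t+1+2j$ determines
$$\{\!\{(c_w^t,\lambda(w,v))\mid w\in A\}\!\},$$
by a rule that depends only on $t$ and $j$.

Singletons are recognized by their label and receive this pair at time $t+1$. For any other $A$, choose one of the colors received from split vertices. It determines the set of colors of the two parts at time $t+2j-1$. There are exactly two parts, so this set determines their multiset of colors. By induction on $j$, we decode both and add the results. Every choice of split gives the same answer.

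Thus $c_v^{t+2h+2}$ determines $c_v^t$ and the above multiset for $A=\mathcal N(v)$. An empty neighborhood is recognized directly. Induction on the WL iteration finishes the proof. □

*Proof of Theorem 3.2.* Take a partition tree of width $B$ and depth $h$ on $m$ points. The images of its clusters form a splitting family with at most $2mB$ members and depth at most $h$. Apply Theorem 3.3 and Lemma B.1. □

### B.2 Flags with Few Images

**Lemma B.2.** *Let $M=\mathbb F_p^k$ with $p$ prime, let $m=p^k$, and let $\Lambda\le\mathrm{GL}(M)$ be irreducible. There is a complete flag in $M$ whose members each have at most $(m\mu^*(\Lambda))^{O(1)}$ images under $\Lambda$.*

Steps 1 to 3 follow the standard analysis of primitive linear groups; compare Babai et al. [1982] and Manz and Wolf [1993].

*Proof.* **Step 1: Reduction to primitive groups.** Choose a decomposition $M=M_1\oplus\dots\oplus M_r$ into nonzero subspaces permuted by $\Lambda$, with $r$ maximal. The summands are permuted transitively, and the stabilizer of $M_1$ induces an irreducible primitive group on $M_1$.

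Suppose this group has a flag whose members have at most $B$ images. Transport the flag to every $M_i$ by an element of $\Lambda$, and concatenate the flags. A member $M_1\oplus\dots\oplus M_{i-1}\oplus W$ has at most $r2^rB\le m^2B$ images. So we may assume that $\Lambda$ is primitive. By Clifford's theorem, $M$ is then a sum of isomorphic irreducible modules for every normal subgroup.

**Step 2: The Fitting subgroup.** Let $Z$ be maximal among the abelian normal subgroups of $\Lambda$. By Step 1, its $\mathbb F_p$-span is a field $\mathbb K$. Hence $Z$ is cyclic, $|Z|<m$, and $\Lambda_0=C_\Lambda(Z)$ has index at most $|\mathrm{Aut}(\mathbb K)|\le k$. Let $\Phi$ be the Fitting subgroup of $\Lambda_0$. Maximality gives $Z(\Phi)=Z$.

Let $A$ be the second center of $\Phi$. If $C_\Phi(A)>Z$, then the normal subgroup $C_\Phi(A)/Z$ of the nilpotent group $\Phi/Z$ meets its center $A/Z$ nontrivially. This gives $Z(A)>Z$, contrary to maximality. The derived subgroup always centralizes the second center, so $[\Phi,\Phi]\le Z$.

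For $x,y\in\Phi$ we can therefore write $yxy^{-1}=\chi_x(y)x$, with a character $\chi_x:\Phi\to\mathbb K^\times$. Distinct cosets $xZ$ have distinct characters. Their representatives are thus linearly independent in $\mathrm{End}_{\mathbb K}(M)$, and $a:=|\Phi/Z|\le k^2$.

The group $\Phi$ is generated by $Z$ and at most $2\log k$ further elements $x$. A $\Lambda_0$-conjugate of $x$ lies in one of $a$ cosets and has the same $a$-th power as $x$, since $x^a\in Z$. Each coset has at most $a$ such elements, since $Z$ is cyclic and central. Hence
$$|\Lambda_0:C_{\Lambda_0}(\Phi)|\le k^{8\log k}\le m^{O(1)}.$$

**Step 3: The components.** Let $L_1,\dots,L_t$ be the components of $\Lambda_0$. If $t=0$, then $|\Lambda|\le m^{O(1)}$ by (F1), and any flag works.

Otherwise their product is normal in $\Lambda$, so $M$ is a sum of copies of one faithful irreducible module $U$ for this product. Let $\mathbb F_q$ be the endomorphism field of $U$. By (F2), $U=U_1\otimes\dots\otimes U_t$ over $\mathbb F_q$, where $U_i$ is a faithful irreducible $L_i$-module of dimension $d_i\ge2$. Number the components so that $d_1$ is largest. Then
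$$\sum_{i\ge2}d_i^2\le d_1\sum_{i\ge2}d_i\le\prod_id_i,\qquad\text{so}\qquad\prod_{i\ge2}|L_i|\le|U|\le m.$$
Also $2^t\le k$, so $t!\le m^{O(1)}$. By (F1), (F2) and Step 2, the subgroup $\Lambda_1=C_{\Lambda_0}(\Phi L_2\cdots L_t)$ has index at most $m^{O(1)}$ in $\Lambda$. It therefore suffices to count images under $\Lambda_1$.

The group $\Lambda_1$ normalizes $L:=L_1$, and $C_{\Lambda_1}(L)=Z$ by (F1). With $S=L/Z(L)$ we get $|\Lambda_1|\le m|S|^2$. If $S$ is not alternating, any flag works.

**Step 4: An alternating component.** Let $S=A_d$ and $b=\lfloor(d-2)/5\rfloor$. If $d<100$ or $k\ge\binom b2$, then $d!\le m^{O(1)}$ and any flag works. So assume $d\ge100$ and $k<\binom b2$.

Choose $\ell\in\{3,5\}$ different from $p$. As $|Z(L)|\le2$, each $\ell$-cycle $\sigma$ has a unique lift $\tilde\sigma\in L$ of order $\ell$. These lifts are conjugate, so $e=\dim(\tilde\sigma-1)M$ does not depend on $\sigma$.

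We show that $e\le k/b$. Take $b$ disjoint $\ell$-cycles. Their lifts commute, since a commutator of two of them lies in $Z(L)$ and has order dividing $\ell$. Diagonalize them simultaneously over the algebraic closure of $\mathbb F_p$. Conjugation in $L$ can permute these lifts arbitrarily and invert any of them, because two unused points are available to correct the parity. Suppose some common eigenvector has exactly $j\ge2$ eigenvalues different from one. Then at least $\binom bj2^j\ge\binom b2>k$ distinct tuples of eigenvalues occur, which is impossible. So each basis eigenvector is moved by at most one of the lifts, and $be\le k$. In particular, $e^2\le k$.

For $I\subseteq[d]$, let $W_I$ be the sum of the spaces $(\tilde\sigma-1)M$ over all $\ell$-cycles on points of $I$. Equivalently, $W_I=[M,L(I)]$, where $L(I)$ is generated by these lifts. By (F2), $\Lambda_1$ acts on $[d]$, and $gW_I=W_{gI}$ for $g\in\Lambda_1$.

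For $j\ge5$, the group $L([j])$ maps onto $A_j$ with kernel of order at most two. It has no subgroup of index two, since its generators have odd order. So none of its proper subgroups maps onto $A_j$. As $A_j$ is maximal in $A_{j+1}$, it follows that $L([j+1])$ is generated by $L([j])$ and one more lift. Thus $\dim W_{[j+1]}-\dim W_{[j]}\le e$.

There are at most 24 $\ell$-cycles on five points, so $\dim W_{[5]}\le24e$. Since $L$ is perfect, $L([d])=L$, and Step 3 gives $W_{[d]}=[M,L]=M$. Hence every step of
$$0=W_\emptyset\le W_{[5]}\le W_{[6]}\le\dots\le W_{[d]}=M$$
has dimension at most $24e$. Refine this chain to a complete flag. Each $\Lambda_1$-image of a member lies between $W_I$ and $W_J$ for one of at most $3^d$ pairs $I\subseteq J$ with $\dim W_J/W_I\le24e$. Each pair accounts for at most $p^{(24e)^2}\le m^{576}$ subspaces. As $3^d\le w(S)^2$, this proves the lemma. □

### B.3 Constructing Partition Trees (Theorem 3.3)

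**Lemma B.3.** *Let $\Gamma$ act on $m$ points, and let $1=K_0\le\dots\le K_\ell\le\Gamma$ with $K_\ell$ transitive. Suppose that, for each $j$, the cosets $K_jg$ in $K_{j+1}$ are ordered so that the union of each initial segment has at most $B$ conjugates under $\Gamma$. Then there is a partition tree of width at most $mB$.*

*Proof.* Consider an orbit $K_{j+1}\omega$, and let $Y_1\subset Y_2\subset\dots$ be the initial unions. Each set $Y_i\omega$ adds at most one $K_j$-orbit to its predecessor. Split off these orbits one at a time in reverse order, and continue inside each of them. Every cluster is a singleton or has the form $Y\omega$ for an initial union $Y$. Since $g(Y\omega)=(gYg^{-1})(g\omega)$, it has at most $mB$ images. □

**Lemma B.4.** *A primitive group $\Gamma$ on $m$ points has a partition tree of width $(m\mu^*(\Gamma))^{O(1)}$.*

*Proof.* Let $M$ be a minimal normal subgroup. It is transitive.

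Suppose $M$ is abelian. Then $M\cong\mathbb F_p^k$ has order $m$, and $\Gamma$ acts on it irreducibly by conjugation. Take the flag $(K_j)$ of Lemma B.2. Order the cosets in $K_{j+1}$ as $K_j,K_j+u,K_j+2u,\dots$ for some $u\in K_{j+1}\setminus K_j$. A conjugate of a given initial union is determined by the images of $K_j$ and $u$. So Lemma B.3 applies.

Otherwise $M=T_1\times\dots\times T_r$, where each $T_i$ is isomorphic to a nonabelian simple group $S$. We first show that $2^r\le m^2$. Choose a minimal set $I$ of factors with transitive product, and add them one at a time. Each partial product is normal in $M$, so its orbits have equal size. By minimality each factor enlarges the orbits, and hence at least doubles their size. Thus $2^{|I|}\le m$. The product of the remaining factors centralizes a transitive group, so it is semiregular and has order at most $m$. Thus $2^{r-|I|}\le m$.

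Put $P_i=T_1\times\dots\times T_i$. The common normalizer of $P_{i-1}$ and $T_i$ has index at most $r2^r\le m^4$. So for $Y\subseteq T_i$, the number of conjugates of $P_{i-1}\times Y$ is at most $m^4$ times the number of $\mathrm{Aut}(T_i)$-images of $Y$.

Unless $S=A_d$ with $d\ge7$, we have $|\mathrm{Aut}(S)|\le w(S)^4$. Then Lemma B.3 applies to the chain $(P_i)$ with arbitrary orderings. In the remaining case, refine each step by $A_1\le A_2\le\dots\le A_d$. Order the cosets $A_jg$ in $A_{j+1}$ by the value $g^{-1}(j+1)$. The initial unions are
$$Y=\{g\in A_{j+1}\mid g^{-1}(j+1)\le a\}.$$
An $S_d$-conjugate of $Y$ is determined by two nested subsets of $[d]$ and one point. So there are at most $d3^d\le w(S)^3$ of them, and Lemma B.3 applies again. □

*Proof of Theorem 3.3.* First split $\Omega$ into its orbits. All clusters used for this are invariant. Now let $A$ be a block of $\Gamma$ with $|A|>1$, starting with a whole orbit. Its setwise stabilizer has index at most $m$ and is transitive on $A$. Choose a coarsest partition of $A$ into at least two parts that is invariant under this stabilizer. The action on the parts is primitive, and each part is again a block of $\Gamma$. Split $A$ into these parts by Lemma B.4, and continue inside them.

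The number of $\Gamma$-images of a new cluster is at most $m$ times its number of images under the stabilizer of $A$. So the whole tree has width $B\le(m\mu^*(\Gamma))^{O(1)}$.

We balance the tree by the method of Brent [1974]. A *piece* is a cluster or the difference of two nested clusters, so it has at most $B^2$ images. We show that a piece of size $a\ge2$ splits, within three levels and using only pieces, into pieces of size at most $2a/3$.

If the piece is a cluster $A$, descend to the larger child until reaching a cluster $C$ of size at most $2a/3$. Then $|C|>a/3$, and we split into $C$ and $A\setminus C$.

If the piece is $A\setminus D$, let $C$ be the last cluster on the path from $A$ to $D$ with $|A\setminus C|\le a/2$. Let $C'\supseteq D$ and $C''$ be its children. Then $|C'\setminus D|<a/2$. Split off $A\setminus C$, and split $C\setminus D$ into $C'\setminus D$ and $C''$. Finally split $C''$ as in the first case, unless it is a singleton. Splits with an empty part are skipped.

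Repeating this gives a tree of depth $O(\log m)$ and width at most $B^2$. Lemma D.1 replaces $\mu^*$ by $\mu$. □

## C Proofs for Limits of Max Simulation (Section 4)

### C.1 Counters and Types

Let $\Gamma$ be a permutation group on a nonempty set $\Omega$. A *$\Gamma$-counter* is a skeleton $H$ that contains $\Omega$ and a further vertex $v$, with two properties:

1. Every element of $\Gamma$ extends to an automorphism of $H$ that fixes $v$.
2. Any two maps $\Omega\to\{0,1\}$ with different numbers of ones give $v$ different MWL colors in some iteration. All other vertices have feature $\bot$.

If $R$ is a max simulation on $X$, then $R(X)$ yields a $\Gamma_v$-counter on $\Omega=\mathcal N(v)$. To see this, give the other original vertices feature $0$ and record that feature in their labels. As $\mu\le\mu^*$, Theorem 4.1 follows from the next proposition.

**Proposition C.1.** *A $\Gamma$-counter with $N$ vertices satisfies $\mu^*(\Gamma)\le N^{O(1)}$.*

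Fix such a counter, and write $c_x^t(f)$ for its colors under the features $f$. For $L\le\Gamma$, let $\hat L$ consist of the automorphisms of $H$ that fix $v$ and act on $\Omega$ as an element of $L$. For $g\in\hat L$ and $gf=f\circ g^{-1}$ we have
$$c_{gx}^t(gf)=c_x^t(f).\tag{1}$$

Let $S$ be a nonabelian simple section of $\Gamma$. Choose $L\le\Gamma$ minimal with $S$ as a quotient, and let $\rho:\hat L\to L\to S$ be the resulting surjection. For a vertex $x$ of $H$, let $K_x\le S$ be the image of its stabilizer in $\hat L$. Then $|S:K_x|\le N$. Choose $\omega_0\in\Omega$ that is moved by $L$. Minimality of $L$ gives
$$1<|S:K_{\omega_0}|\le|\Omega|.\tag{2}$$

**Lemma C.2.** *Let $S$ act on disjoint nonempty sets $P_0$ and $P_1$. For $W\in P_0\cup P_1$, let $f_W:\Omega\to\{0,1\}$ satisfy $f_{\rho(g)W}=gf_W$ for all $g\in\hat L$. Suppose each vertex $x$ has a* type map *$\tau_x$ on $P_0\cup P_1$ such that:*

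- *(T1) Elements of the same $P_i$ with the same $\tau_x$ lie in one $K_x$-orbit.*
- *(T2) For all $x,y$ and $W\in P_i$, some element of $P_{1-i}$ has the same $\tau_x$ and $\tau_y$ as $W$.*
- *(T3) For $\omega\in\Omega$, the value $f_W(\omega)$ depends only on $\tau_\omega(W)$.*

*Then there are $W\in P_0$ and $W'\in P_1$ such that $f_W$ and $f_{W'}$ have equally many ones.*

*Proof.* We show by induction on $t$ that $c_x^t(f_W)$ depends only on $\tau_x(W)$. The base case is (T3).

For the step, let $\tau_x(W)=\tau_x(W')$ and $y\in\mathcal N(x)$. Choose $W''$ in the same $P_i$ as $W'$, with the same $\tau_x$ and $\tau_y$ as $W$. Either $W$ itself works or (T2) provides it. By (T1), $W'=\rho(g)W''$ for some $g\in\hat L$ that fixes $x$. Then $gy\in\mathcal N(x)$, the edges $(y,x)$ and $(gy,x)$ have the same label, and
$$c_{gy}^t(f_{W'})=c_y^t(f_{W''})=c_y^t(f_W)$$
by (1) and the induction hypothesis. So every message that $x$ receives under $f_W$ also arrives under $f_{W'}$. By symmetry the two sets of messages agree. The previous colors of $x$ agree by induction, which completes the step.

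Finally apply (T2) with $x=y=v$ and use the second property of a counter. □

### C.2 Subgroups of Small Index in Linear Groups

We need a counterpart of (F3) for linear groups. Evans [1986] proved a related statement in infinite dimension.

**Lemma C.3.** *Let $k$ be large, let $M=\mathbb F_q^k$, and let $K\le\mathrm{SL}(M)$ have index at most $q^{k^2/50}$. Then $M=U\oplus D$ with $\dim D\le k/20$, such that $K$ contains the group $\mathrm{SL}(U)$ acting trivially on $D$.*

*Proof.* We use the bound $|\mathrm{SL}_j(q)|\ge q^{j^2-3}$. Let $M_2/M_1$ be a composition factor of the $K$-module $M$ of largest dimension $b$. In a suitable basis, $K$ is block triangular with diagonal blocks of size at most $b$. So
$$q^{k^2-3-k^2/50}\le|K|\le q^{(k^2+kb)/2},$$
which gives $k-b\le k/20$ for large $k$. In particular, $b^2-3-k^2/50>2b^2/3$. By (F4):

$(*)$ An irreducible subgroup of $\mathrm{SL}_b(q)$ of index at most $q^{k^2/50}$ is the whole group.

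Let $P$ consist of the elements of $\mathrm{SL}(M)$ that preserve $M_1$ and $M_2$ and act trivially on $M_1$ and $M/M_2$. It maps onto $\mathrm{SL}(M_2/M_1)$. The image $\bar K$ of $K\cap P$ therefore has index at most $q^{k^2/50}$, and so $|\bar K|>q^{2b^2/3}$.

Since $K\cap P$ is normal in $K$, Clifford's theorem splits $M_2/M_1$ into irreducible $\bar K$-modules of equal dimension. Two or more summands would give $|\bar K|\le q^{b^2/2}$. So $\bar K$ is irreducible, and it equals $\mathrm{SL}(M_2/M_1)$ by $(*)$.

A generator of the norm-one subgroup of $\mathbb F_{q^b}^\times$ gives an irreducible element of $\mathrm{SL}_b(q)$ of order $(q^b-1)/(q-1)$. Lift it to $K\cap P$, and let $z$ be the part of the lift of order prime to $q$. Then $z$ is still a lift. By Maschke's theorem, $M=U\oplus D$, where $\dim U=b$ and $z$ is irreducible on $U$ and trivial on $D$.

Now $K\cap\mathrm{SL}(U)$ contains $z$, so it is irreducible on $U$. Its index in $\mathrm{SL}(U)$ is at most $q^{k^2/50}$. By $(*)$, it equals $\mathrm{SL}(U)$. □

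### C.3 Heavy Sections Need Large Counters (Theorem 4.1)

*Proof of Proposition C.1.* Let $S$ be a simple section of $\Gamma$. If $S$ has prime order, then $|S|\le|\Omega|\le N$. Since $N\ge2$, we may also ignore any fixed finite list of simple groups.

**Alternating groups.** Let $S=A_d$ with $d$ large, and put $s=\lfloor d/4\rfloor$. Suppose that $N<\binom ds$. For every $x$, take a set $Z_x$ for $K_x$ as in (F3). The set $A=Z_{\omega_0}$ is nonempty by (2). As it is $K_{\omega_0}$-invariant, we may choose $Z_{g\omega_0}=\rho(g)A$ on the orbit of $\omega_0$.

Put $h=\lfloor d/2\rfloor$. Let $P_i$ consist of the subsets of $[d]$ of size $h+i$, and let $\tau_x(W)=W\cap Z_x$. Define $f_W(\omega)=1$ exactly when $\omega\in L\omega_0$ and $Z_\omega\subseteq W$. This assignment is equivariant and satisfies (T3). Condition (T1) holds because $\mathrm{Alt}([d]\setminus Z_x)$ is transitive on subsets of each size. For (T2), add or delete a point outside $Z_x\cup Z_y$. This is possible because $|Z_x\cup Z_y|<h$.

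The map $\omega\mapsto Z_\omega$ sends $L\omega_0$ onto the subsets of size $|A|$, with fibers of a common size $\kappa$. So $f_W$ has $\kappa\binom{|W|}{|A|}$ ones. This number differs between $P_0$ and $P_1$, contradicting Lemma C.2. Hence $N\ge\binom ds\ge2^{\Omega(d)}$.

**Linear groups of large dimension.** Let $S=\mathrm{PSL}(M)$ with $M=\mathbb F_q^k$ and $k$ large. Suppose that $N\le q^{k^2/50}$. By (2) and (F4), $K_{\omega_0}$ preserves a subspace $0\ne A\ne M$. After composing $\rho$ with the inverse-transpose automorphism if necessary, we have $\dim A\le k/2$. Define $A_{g\omega_0}=\rho(g)A$.

Apply Lemma C.3 to the preimage of each $K_x$ in $\mathrm{SL}(M)$. This gives $M=U_x\oplus D_x$. Let $\pi_x$ be the projection onto $D_x$ along $U_x$. Put $h=\lfloor k/2\rfloor$, let $P_i$ consist of the subspaces of dimension $h+i$, and set
$$\tau_x(W)=(W\cap D_x,\ \pi_x(W)).$$
Define $f_W(\omega)=1$ exactly when $\omega\in L\omega_0$ and $A_\omega\subseteq W$. This assignment is equivariant. We check the three conditions.

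(T1) Let $W$ and $W'$ have the same dimension and the same type $(B_0,B_1)$ at $x$. Choose a basis $b_1,\dots,b_j$ of $B_1$ modulo $B_0$, and vectors $u_i\in U_x$ with $u_i+b_i\in W$. Let $z_1,\dots,z_e$ be a basis of $W\cap U_x$. Here $e=\dim W-\dim B_1>0$.

The vectors $u_i$ and $z_i$ together are independent. Indeed, $\sum\alpha_iu_i\in W$ implies $\sum\alpha_ib_i\in B_0$, and so all $\alpha_i$ vanish. Moreover, $W$ is spanned by $B_0$, the $u_i+b_i$ and the $z_i$. Choose $u_i'$ and $z_i'$ for $W'$ in the same way, using the same $b_i$. Some element of $\mathrm{GL}(U_x)$ maps each $u_i$ to $u_i'$ and each $z_i$ to $z_i'$. Rescaling $z_1'$ makes its determinant one. It then maps $W$ to $W'$ and represents an element of $K_x$.

(T2) For $W\in P_0$, choose $u\in U_x\cap U_y$ outside $W+D_x+D_y$. These spaces have dimensions at least $0.9k$ and at most $0.6k$, so $u$ exists. Then $W+\langle u\rangle$ has the same two types as $W$.

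For $W\in P_1$, choose $u\in W\cap U_x\cap U_y$ outside $D_x+D_y$. These spaces have dimensions at least $0.4k$ and at most $0.1k$. Take a linear form $\varphi$ with $\varphi(u)=1$ that vanishes on $D_x+D_y$. Then $W\cap\ker\varphi$ has the same two types as $W$.

(T3) The space $A_\omega$ is invariant under $\mathrm{SL}(U_\omega)$. Suppose it contains a vector with nonzero component $u\in U_\omega$. Then it contains $gu-u$ for all $g\in\mathrm{SL}(U_\omega)$, and hence all of $U_\omega$. This contradicts $\dim A_\omega\le k/2$. So $A_\omega\subseteq D_\omega$, and $f_W(\omega)$ depends only on $W\cap D_\omega$.

The number of ones in $f_W$ is a fixed positive multiple of the number of subspaces of $W$ of dimension $\dim A$. This differs between $P_0$ and $P_1$, contradicting Lemma C.2. Hence $N>q^{k^2/50}$.

**Remaining groups.** By the classification, we may assume that $S$ is of Lie type, of rank $r$ over $\mathbb F_q$. If $r$ is below a sufficiently large constant, then (2) and (F5) give $|S|\le N^{O(1)}$. Otherwise, (F5) provides a section $\mathrm{PSL}_k(q)$ of $\Gamma$ with $k\ge r/2$. The previous case applied to this section gives $N>q^{r^2/200}$, and again $|S|\le N^{O(1)}$. □

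### C.4 The Simulation Factor (Theorem 4.2)

*Proof.* View $R(X_h)$ as a counter on the set $\Omega$ of leaves, with $v$ the additional vertex. For a tree vertex $u$, let $T_u$ be the iterated wreath product of copies of $A_5$ acting on the subtree below $u$. For a leaf, $T_u$ is trivial. Each $T_u$ is perfect, since it is generated by copies of $A_5$. Let $T$ be the group of the root. For a vertex $x$ of the counter, let $K_x\le T$ be the image of its stabilizer in $\hat T$. It has index at most $N$.

**Supports.** Say that $x$ *touches* $u$ if $T_u\not\le K_x$. We claim that $x$ touches at most $2\log N$ vertices of each height.

The groups at one height form a direct product $T_1\times\dots\times T_r$. Its intersection $K$ with $K_x$ has index at most $N$. This index is the product over $i$ of the index in $T_i$ of the projection of $K\cap(T_1\times\dots\times T_i)$. So this projection is onto for all but at most $\log N$ values of $i$. The same holds for $K\cap(T_i\times\dots\times T_r)$. If both projections are onto, then commutators between the two subgroups generate $[T_i,T_i]=T_i$. Thus $T_i\le K$, which proves the claim.

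Let $\operatorname{supp}(x)$ consist of the root and the children of all vertices touched by $x$. It is closed under taking ancestors and has at most $10\log N$ vertices of each height. Its untouched vertices form the *frontier*. The subtrees at frontier vertices are disjoint and contain every tree vertex outside $\operatorname{supp}(x)$.

**Inputs.** A *vote* is a map $W$ from the tree vertices to $\{0,1\}$ in which each inner vertex agrees with exactly three of its five children. Let $f_W$ be its restriction to the leaves. Two facts follow by induction on the height. First, the number of ones in $f_W$ depends only on the root value, and is larger by one when that value is $1$. Second, two votes that agree at $u$ can be made equal on the subtree of $u$ by an element of $T_u$.

**Claim.** Let $\ell$ be the least integer with $3^\ell>10\log N$. If two votes $W,W'$ agree on the vertices of $\operatorname{supp}(x)$ of height at most $\ell t$, then $c_x^t(f_W)=c_x^t(f_{W'})$.

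For $t=0$, only leaves $x$ matter. A leaf touches its parent, so it belongs to its own support.

For the step, assume agreement on $\operatorname{supp}(x)$ up to height $\ell(t+1)$, and let $y\in\mathcal N(x)$. We choose an element of $T_u$ for each frontier vertex $u$ of $x$. If $W(u)=W'(u)$, we make the votes equal on the subtree of $u$.

Otherwise $u$ has height greater than $\ell(t+1)$. Walk from $u$ to a leaf. At each step, among the three children with the same $W$-value as the current vertex, choose one whose subtree contains the fewest vertices of $\operatorname{supp}(y)$ of height $\ell t$. Until height $\ell t$ is reached, this number drops by a factor of at least three in each step. So the path vertex of height $\ell t$ is outside $\operatorname{supp}(y)$, and hence so are all lower path vertices.

Some element of $T_u$, applied to $W'$, makes the two votes differ only on this path within the subtree of $u$. Indeed, at a path vertex the children have values $(a,a,a,b,b)$ in $W$ and $(a,a,b,b,b)$ in $W'$, up to order. An even permutation places the only disagreement at the chosen child. We match the other four subtrees completely and continue at that child.

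Let $g$ be the product of the chosen elements. It lies in $K_x$ and fixes $\operatorname{supp}(x)$ pointwise. By construction, $gW'$ and $W$ agree on $\operatorname{supp}(y)$ up to height $\ell t$. Let $\hat g\in\hat T$ be a lift of $g$ that fixes $x$. By the induction hypothesis and (1),
$$c_y^t(f_W)=c_y^t(gf_{W'})=c_{\hat g^{-1}y}^t(f_{W'}).$$
The vertex $\hat g^{-1}y$ is an in-neighbor of $x$ with the same edge label as $y$. As in Lemma C.2, the two sets of messages and the previous colors of $x$ agree. This proves the claim.

Since $K_v=T$, the support of $v$ is just the root. If $\ell\zeta<h$, then all votes give $v$ the same color in iteration $\zeta$, although one WL iteration separates the two root values. Thus $\ell\ge h/\zeta$. Minimality of $\ell$ gives $30\log N\ge3^\ell\ge3^{h/\zeta}$. □

## D Proofs for Optimal Max Simulation (Section 5)

The next lemma uses only Lemma B.1 and Proposition C.1.

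**Lemma D.1.** *Every finite group satisfies $\mu(\Gamma)\le\mu^*(\Gamma)\le\mu(\Gamma)^{O(1)}$.*

*Proof.* Composition factors are simple sections, which gives the first inequality. Conversely, every simple section $S$ is a section of some composition factor $T$. If $w(T)=|T|$, then $w(S)\le|S|\le w(T)$. Otherwise $T=A_d$. Apply Lemma B.1 to the star with $d$ leaves and the family of all nonempty subsets. This gives an $A_d$-counter with $2^{O(d)}$ vertices. By Proposition C.1, $w(S)\le2^{O(d)}=w(T)^{O(1)}$. □

*Proof of Corollary 5.1.* Theorems 3.2 and 4.1 give
$$\max\big(n,\mu(X)^c\big)\le s(X)\le n\,(n\,\mu(X))^{O(1)}.$$
This proves the formula and the first item. For the second item, consider a composition factor of a local group. If it is cyclic, it has order at most $n$. If it is of Lie type, it has a proper subgroup of index at most $n$ by (2). Then (F5) gives $q^r\le n^{O(1)}$, so its order is at most $n^{O(\log n)}$. There are only finitely many other nonalternating simple groups. Hence
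$$2^{d(X)}\le\mu(X)\le2^{d(X)}n^{O(\log n)}.\qquad\square$$

*Proof of Corollary 5.2.* For the upper bound, take the splitting family given by Theorem 3.3. For each member $A$ and each $0\le j\le|A|$, build a gate $E_{A,j}$ stating that $A$ contains exactly $j$ ones. For singletons these gates are the input and its negation. Otherwise, $E_{A,j}$ is the OR of the gates $E_{A_1,j_1}\wedge E_{A_2,j_2}$ over all admissible ordered splits $(A_1,A_2)$ and all $j_1+j_2=j$. The circuit is $\Gamma$-symmetric, has outputs $E_{\Omega,j}$, and has size $(m\mu(\Gamma))^{O(1)}$.

For the lower bound, view a symmetric counting circuit as a skeleton labeled by gate types. Add a vertex $v$ that receives an edge with label $j$ from the $j$-th output. The value of a gate depends only on its type and the set of its input values. By induction on depth, its MWL color eventually determines its value. So this skeleton is a $\Gamma$-counter, and it has at least $\mu(\Gamma)^{\Omega(1)}$ vertices by Proposition C.1. The circuit also has $m$ inputs, so its size is at least $(m\mu(\Gamma))^{\Omega(1)}$. □
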